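\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{defi}[lemma]{Definition}
\newtheorem{rem}[lemma]{Remark}
\newtheorem{exam}[lemma]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wo}{\mathrm{wo}}
\newcommand{\wrp}{\mathrm{wr}}

\begin{document}
\title[Sharp symmetrized AGM inequalities]{Sharp forms of the symmetrized
arithmetic-geometric mean inequality for operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

We prove that operators $A_1,\dots,A_n$ spanning a space of dimension $r$
satisfy the symmetrized arithmetic-geometric mean (AGM) inequality
\[
\frac{(n-d)!}{n!}\sum_{j_1,\dots,j_d\text{ distinct}}|A_{j_d}\cdots A_{j_1}|^2
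\;\le\;\frac{K}{n^d}\sum_{j_1,\dots,j_d}|A_{j_d}\cdots A_{j_1}|^2
\]
in the operator order, with best constant
$K=\big(1+\Theta(\frac{d}{n-d+r})\big)^{(r-1)/2}$ for $2\le r\le d\le n$.
No normalization, norm bound or positivity is assumed. For matrices of fixed
size, this replaces the error of order $d^2/n$ in the upper bound of Albar,
Junge and Zhao by one of order $d/n$. We also find the exact dimension-free
constants in their two-sided estimate, which shows that its upper half needs
a restriction on $d$. The results apply to the incremental gradient method
(IGM) with arbitrary data.

\section{Introduction}

By Maclaurin's refinement of the classical AGM inequality \cite{HLP}, the
expected product of $d$ numbers drawn from a list of $n$ nonnegative numbers
is no larger without replacement than with replacement. Motivated by
stochastic optimization, Recht and R\'e \cite{RR} conjectured a norm version
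of this for positive matrices. Lai and Lim \cite{LL} disproved it, and De Sa
\cite{DS} gave explicit counterexamples to it and to its variants. For $d=n$
it does hold close to the identity \cite{Peng,XLiu}. The variant in which
norms are taken before averaging fails by an exponential factor when the
dimension is unrestricted \cite{ZLiu}.

Mean square errors are governed by a symmetrized version, also introduced in
\cite{RR}. Let $\A=(A_1,\dots,A_n)$ be a family in $B(H)$ and let
$1\le d\le n$. Write $[n]=\{1,\dots,n\}$ and $(n)_d=n!/(n-d)!$. For a word
$w=(j_1,\dots,j_d)\in[n]^d$ put $A_w=A_{j_d}\cdots A_{j_1}$, and let
$I_{n,d}$ be the set of such words with distinct letters. The two means to be
compared are
\[
\E_{\wo,d}(\A)=\frac1{(n)_d}\sum_{w\in I_{n,d}}A_w^*A_w,\qquad
\E_{\wrp,d}(\A)=\frac1{n^d}\sum_{w\in[n]^d}A_w^*A_w .
\]
Call $\A$ \emph{normalized} if $\frac1n\sum_jA_j^*A_j=\one$. In that case
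$\E_{\wrp,d}(\A)=\one$. Albar, Junge and Zhao showed that
$\E_{\wo,3}\le\E_{\wrp,3}$ can fail. Their main estimate
\cite[Theorem 1.2]{AJZ} asserts that a normalized family with
$\|A_j^*A_j\|\le C$ satisfies
\begin{equation}\label{ajz}
(1-\varepsilon)\one\le\E_{\wo,d}(\A)\le(1+\varepsilon)\one,
\qquad \varepsilon=(1+C)\frac{d(d-1)}{2n}.
\end{equation}
The error is small only when $d=o(\sqrt n)$. Our main result is an upper
bound that needs neither hypothesis and is effective for all $d\le n$. Define
\[
K(n,d,r)=\min\Big\{\frac{n^d}{(n)_d},\
\Big(\frac{n}{n-d+1}\Big)^{2r},\
\Big(1+\frac{d}{n-d+r}\Big)^{\frac{r-1}2}e^{\frac{7rd}{n+r}}\Big\}.
\]

\begin{theorem}\label{main}
Let $r\ge1$, and suppose that $A_1,\dots,A_n\in B(H)$ span a linear space of
dimension at most $r$. Then for $1\le d\le n$,
\[
\E_{\wo,d}(\A)\le K(n,d,r)\,\E_{\wrp,d}(\A).
\]
\end{theorem}

For $m\times m$ matrices one can take $r=m^2$. With $m$ fixed, the constant
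therefore tends to $1$ whenever $d=o(n)$, is bounded for $d\le n/2$, and is
polynomial in $n$ for $d=n$.

Let $K_*(n,d,r)$ be the smallest constant that can replace $K(n,d,r)$ in
Theorem \ref{main}. It has a matching lower bound.

\begin{theorem}\label{sharp}
If $2\le r\le d\le n$, then
\[
K_*(n,d,r)\ge\Big(1+\frac{d}{4(n-d+r)}\Big)^{\frac{r-1}2}.
\]
If $2\le d\le n$ and $r\ge d$, then $K_*(n,d,r)=n^d/(n)_d$. Both statements
remain true if only normalized families of real matrices of size
$\min\{r,d\}$ are allowed. They also remain true if only families of positive
semidefinite matrices are allowed.
\end{theorem}

Together, the two theorems give
\begin{equation}\label{theta}
K_*(n,d,r)=\Big(1+\Theta\Big(\frac d{n-d+r}\Big)\Big)^{\frac{r-1}2},
\qquad 2\le r\le d\le n,
\end{equation}
with absolute implied constants. For $r,d\ge2$, it follows that $K_*\to1$ if
and only if $d\min\{d,r\}=o(n)$, and that $K_*-1$ is then of order
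$d\min\{d,r\}/n$.

When nothing is known about $r$, a simpler argument gives the exact form of
\eqref{ajz}.

\begin{theorem}\label{exact}
Let $C\ge1$ and $1\le d\le n$. A normalized family with
$\|A_j^*A_j\|\le C$ for all $j$ satisfies
\[
\prod_{k=0}^{d-1}\frac{(n-Ck)_+}{n-k}\,\one\;\le\;\E_{\wo,d}(\A)\;\le\;
\prod_{k=0}^{d-1}\min\Big\{C,\frac n{n-k}\Big\}\,\one .
\]
For all $n,d,C$, each constant is attained by a family of real matrices.
\end{theorem}

This implies the lower half of \eqref{ajz}, and the upper half when
$d(d-1)\le n$. Without a restriction on $d$ the upper half is false; see
Remark \ref{correction}.

Theorem \ref{main} has a commutative precedent. If the $A_j$ take only $r$
\emph{different values}, the question reduces to comparing the two ways of
sampling from an urn with $r$ colors. There the range $d=o(n)$ goes back to
Stam \cite{Stam} and to Diaconis and Freedman \cite{DF}. See \cite{DSW} for
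density ratios and \cite{HNW} for noisy samples. In our setting the $A_j$ may
all be different, and the two laws on words are then almost disjoint once
$d\gg\sqrt n$. The postselection technique of \cite{CKR} dominates symmetric
states by mixtures of tensor powers in the operator order, but with a
polynomial factor that does not tend to $1$. The first entry $n^d/(n)_d$ of
$K$ just comes from discarding positive terms, as in
\cite[Theorem 5.1]{ZLiu}. We obtain the other two entries from an induction
that removes a letter occurring exactly once.

Section 2 contains the upper bounds. Section 3 constructs the extremal
families, including a counterexample to \eqref{ajz}. Section 4 treats the
IGM.

\section{Upper bounds for the symmetrized AGM inequality}

Products of operators are not preserved by our induction, so we work with a
larger class of functions of words. We identify $\ell_2([n]^d;H)$ with
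$(\mathbb C^n)^{\otimes d}\otimes H$, and write $e_j$ for basis vectors and
$e_{ij}$ for matrix units.

\begin{defi}
A function $\psi:[n]^d\to H$ has \emph{rank at most $r$} if
$\psi\in V^{\otimes d}\otimes H$ for a subspace $V\subset\mathbb C^n$ with
$\dim V\le r$. Let $t(n,d,r)\le1$ be the smallest number such that
\[
\sum_{w\in I_{n,d}}\|\psi(w)\|^2\le t(n,d,r)\sum_{w\in[n]^d}\|\psi(w)\|^2
\]
for all Hilbert spaces $H$ and all $\psi$ of rank at most $r$.
\end{defi}

\begin{exam}\label{multi}
Let $v_1,\dots,v_n$ lie in a real or complex vector space $X$ of dimension at
most $r$, and let $\Psi:X^d\to H$ be multilinear. Then
$\psi(j_1,\dots,j_d)=\Psi(v_{j_1},\dots,v_{j_d})$ has rank at most $r$.
Indeed, expand $v_j=\sum_a f_a(j)x_a$ in a basis $(x_a)$ of $X$. Then
\[
\psi=\sum_{a_1,\dots,a_d}f_{a_1}\otimes\dots\otimes f_{a_d}\otimes
\Psi(x_{a_1},\dots,x_{a_d}),
\]
so we may take $V=\operatorname{span}\{f_a\}$.
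\end{exam}

Fix a unit vector $\psi\in V^{\otimes d}\otimes H$. It defines a probability
measure $\Prob(w)=\|\psi(w)\|^2$ on $[n]^d$, with expectation $\E$. Let
$N_j(w)$ be the number of occurrences of $j$ in $w$. Let $P$ be the
orthogonal projection onto $V$, and put $p_j=\|Pe_j\|^2\in[0,1]$. Then
\begin{equation}\label{sums}
\sum_{j=1}^nN_j=d,\qquad\sum_{j=1}^np_j=\dim V .
\end{equation}
Each $N_j$ is a mixture of binomial variables with success probability $p_j$.
This is the familiar loss law for a beam splitter in quantum optics, and we
include its proof. Put $b(\nu,p)=\nu p(1-p)^{\nu-1}$, with $b(0,p)=0$ and
$b(1,p)=p$.

\begin{lemma}\label{binomial}
For each $j$ there is a probability vector $(\pi_\nu)_{\nu=0}^d$ such that
\[
\E N_j=\sum_\nu\pi_\nu\,\nu p_j,\qquad
\Prob(N_j=1)=\sum_\nu\pi_\nu\,b(\nu,p_j).
\]
\end{lemma}

\begin{proof}
For real $z$ let $D_z=\one+(z-1)e_{jj}$. Since
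$(P^{\otimes d}\otimes\one)\psi=\psi$,
\[
\E z^{N_j}=\langle(D_z^{\otimes d}\otimes\one)\psi,\psi\rangle
=\langle((PD_zP)^{\otimes d}\otimes\one)\psi,\psi\rangle .
\]
Let $Q\le P$ be the projection onto $\mathbb CPe_j$. Then $Pe_{jj}P=p_jQ$, so
\[
PD_zP=(P-Q)+(1-p_j+p_jz)Q .
\]
Let $R_\nu$ be the sum of all tensor products with $\nu$ factors $Q$ and
$d-\nu$ factors $P-Q$. These operators are positive and add up to
$P^{\otimes d}$. Hence $\pi_\nu=\langle(R_\nu\otimes\one)\psi,\psi\rangle$ is
a probability vector, and
\[
\E z^{N_j}=\sum_\nu\pi_\nu(1-p_j+p_jz)^\nu .
\]
Differentiate at $z=1$ and at $z=0$.
\end{proof}

Next we bound $b(\nu,p)$ by affine functions of $\nu p$ and $p$, the two
quantities controlled by \eqref{sums}.

\begin{lemma}\label{scalar}
For $0<\theta\le1$, $0\le p\le1$ and every integer $\nu\ge0$,
\begin{align}
e^\theta b(\nu,p)&\le\theta^2+(1-\theta)\nu p+2\theta p,\label{sa}\\
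e^\theta(1-p)b(\nu,p)&\le\theta^2(1-p/2)+(1-\theta)\nu p.\label{sb}
\end{align}
\end{lemma}

\begin{proof}
We first note that
\begin{equation}\label{tangent}
ye^{\theta-y}\le\theta^2+(1-\theta)y\qquad(y\ge0).
\end{equation}
On $[0,1]$ the left side is concave and the right side is its tangent at
$\theta$. On $[1,\infty)$ the left side decreases and the right side does
not.

Put $x=\nu p$. We may assume $\nu\ge1$. Then $b(\nu,p)\le xe^{p-x}$ and
$0\le p\le s_0$, where $s_0=\min\{1,x\}$. So \eqref{sa} follows once we show
\[
xe^{\theta+s-x}\le\theta^2+(1-\theta)x+2\theta s\qquad(0\le s\le s_0).
\]
By convexity in $s$ it suffices to check the endpoints. The case $s=0$ is
\eqref{tangent}. At $s=s_0$ we have $xe^{s_0-x}\le s_0$, and
$e^\theta\le1+\theta+\theta^2$ gives
\[
s_0e^\theta\le\theta^2+(1+\theta)s_0\le\theta^2+(1-\theta)x+2\theta s_0 .
\]

In \eqref{sb} we may assume $0<p<1$, since otherwise the left side is zero.
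Let $\ell=-p/\log(1-p)$. From
\[
-\log(1-p)=\sum_{k\ge1}\frac{p^k}k\ge\sum_{k\ge1}\frac{p^k}{2^{k-1}}
=\frac p{1-p/2}
\]
we get $\ell\le1-p/2$. Moreover $(1-p)b(\nu,p)=xe^{-x/\ell}$. Now apply
\eqref{tangent} with $y=x/\ell$ and multiply by $\ell$.
\end{proof}

We can now carry out the induction step.

\begin{lemma}\label{key}
Let $2\le d\le n$, $\theta=d/n$ and $t'=t(n-1,d-1,r)$. Then $t(n,d,r)\le t'$,
and
\begin{align}
t(n,d,r)&\le e^{-\theta}\Big(1+\frac{2r}n\Big)t',\label{ka}\\
t(n,d,r)&\le e^{-\theta}\Big(1+\frac{(1-\theta^2/2)r}{d-r}\Big)t'
\qquad\text{if }d>r.\label{kb}
\end{align}
\end{lemma}

\begin{proof}
Take a unit vector $\psi\in V^{\otimes d}\otimes H$ with $s=\dim V\le r$, and
write $I=I_{n,d}$. Fix a letter $j$ and a position $k$. Consider the words in
which $j$ occurs at position $k$ and nowhere else. On these words $\psi$ is a
function on $([n]\setminus\{j\})^{d-1}$. This function belongs to
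$V_j^{\otimes(d-1)}\otimes H$, where $V_j$ is the image of $V$ under deletion
of the $j$-th coordinate. It therefore has rank at most $r$. Applying the
definition of $t'$ and summing over $k$, we obtain
\begin{equation}\label{remove}
\Prob(I\cap\{N_j=1\})\le t'\,\Prob(N_j=1).
\end{equation}

A word in $I$ has exactly $d$ letters $j$ with $N_j=1$. The sum of $1-p_j$
over these letters is at least $d-s$, by \eqref{sums}. Summing \eqref{remove}
over $j$ with the weights $1$ and $1-p_j$ thus gives
\begin{align}
d\,\Prob(I)&\le t'\sum_j\Prob(N_j=1),\label{wa}\\
(d-s)\,\Prob(I)&\le t'\sum_j(1-p_j)\Prob(N_j=1).\label{wb}
\end{align}
The sum in \eqref{wa} is at most $\sum_j\E N_j=d$, which proves
$t(n,d,r)\le t'$. Since $\theta^2n+(1-\theta)d=d$, Lemmas \ref{binomial} and
\ref{scalar} together with \eqref{sums} yield
\[
e^\theta\sum_j\Prob(N_j=1)\le d+2\theta s,\qquad
e^\theta\sum_j(1-p_j)\Prob(N_j=1)\le d-\frac{\theta^2s}2 .
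\]
The first bound and \eqref{wa} give \eqref{ka}. The second bound and
\eqref{wb} give \eqref{kb}, because
\[
\frac{d-\theta^2s/2}{d-s}=1+\frac{(1-\theta^2/2)s}{d-s}
\]
is increasing in $s\in[0,d)$.
\end{proof}

\begin{theorem}\label{tensor}
If $1\le d\le n$ and $\psi:[n]^d\to H$ has rank at most $r$, then
\[
\frac1{(n)_d}\sum_{w\in I_{n,d}}\|\psi(w)\|^2
\le\frac{K(n,d,r)}{n^d}\sum_{w\in[n]^d}\|\psi(w)\|^2 .
\]
\end{theorem}

\begin{proof}
Put $\kappa(N,k)=t(N,k,r)N^k/(N)_k$. We must show that $\kappa(n,d)$ is at
most each of the three entries of $K(n,d,r)$. For the first entry this is
$t\le1$.

Let $2\le k\le N$ and $\theta=k/N$. We have
\[
\frac{N^k}{(N)_k}=\Big(\frac N{N-1}\Big)^{k-1}\frac{(N-1)^{k-1}}{(N-1)_{k-1}} .
\]
By convexity of $1/x$ and the inequality $\frac{k-1}{N-1}\le\frac kN$,
\[
(k-1)\log\frac N{N-1}\le\frac{k-1}2\Big(\frac1N+\frac1{N-1}\Big)
\le\theta-\frac1{2N}.
\]
Lemma \ref{key} therefore gives
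$\kappa(N,k)\le e^{\lambda(N,k)-1/(2N)}\kappa(N-1,k-1)$, where
\[
\lambda(N,k)=\min\Big\{1,\ \frac{2r}N,\ \frac{(1-\theta^2/2)r}{k-r}\Big\}
\]
and the last entry is omitted if $k\le r$. Put $h=n-d$. Since
$\kappa(h+1,1)=1$, iteration yields
\begin{equation}\label{iterate}
\log\kappa(n,d)\le\sum_{k=2}^d\Big(\lambda(h+k,k)-\frac1{2(h+k)}\Big).
\end{equation}
This is at most $\sum_{k=2}^d\frac{2r}{h+k}\le2r\log\frac n{h+1}$, which
gives the second entry of $K$.

For the third entry, let $N=h+k$, $M=N+r$ and $u=(h+r)/M$. We claim that
\begin{equation}\label{claim}
\lambda(N,k)\le\frac rM\Big(\frac12+7u\Big).
\end{equation}
Suppose first that $u\ge5/14$. Then the right side is at least $3r/M$. This
is at least $2r/N$ if $N\ge2r$, and at least $1$ otherwise.

Suppose next that $u<5/14$. Since $k=(1-u)M$ and $r\le uM$, we have
$k-r\ge(1-2u)M>0$. Also $\theta\ge1-u$, so $1-\theta^2/2\le\frac12+u$. Hence
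\[
\lambda(N,k)\le\frac rM\cdot\frac{\frac12+u}{1-2u}
=\frac rM\Big(\frac12+\frac{2u}{1-2u}\Big)
\le\frac rM\Big(\frac12+7u\Big).
\]
This proves \eqref{claim}.

The $k$-th term of \eqref{iterate} is thus at most
$\frac{r-1}{2M}+\frac{7r(h+r)}{M^2}$, with $M=h+r+k$. This bound is positive
and decreasing in $M$, so
\begin{align*}
\log\kappa(n,d)
&\le\int_{h+r}^{n+r}\Big(\frac{r-1}{2x}+\frac{7r(h+r)}{x^2}\Big)\,\mathrm dx\\
&=\frac{r-1}2\log\Big(1+\frac d{n-d+r}\Big)+\frac{7rd}{n+r}.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
For $\xi\in H$, the function $\psi(w)=A_w\xi$ has rank at most $r$ by Example
\ref{multi}. Theorem \ref{tensor} then reads
$\langle\E_{\wo,d}(\A)\xi,\xi\rangle\le
K(n,d,r)\langle\E_{\wrp,d}(\A)\xi,\xi\rangle$.
\end{proof}

\begin{rem}
Let $\tau=d/(n-d+r)$, so that $d/(n+r)=\tau/(1+\tau)$. For $r\ge2$ we have
$7r\le14(r-1)$, and convexity of the exponential gives
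\[
K(n,d,r)\le\big((1+\tau)e^{28\tau/(1+\tau)}\big)^{\frac{r-1}2}
\le(1+e^{28}\tau)^{\frac{r-1}2}.
\]
This is the upper half of \eqref{theta}. For $d\le n/2$, the second entry of
$K$ gives the more practical bound $K(n,d,r)\le e^{4rd/n}$.
\end{rem}

\begin{proof}[Proof of the inequalities in Theorem \ref{exact}]
For $0\le k<d$ put
\[
s_k^-=(n-Ck)_+,\qquad s_k^+=\min\{n,C(n-k)\}.
\]
If $w\in I_{n,k}$, then $\sum_jA_j^*A_j=n\one$ and $0\le A_j^*A_j\le C\one$
imply
\[
s_k^-\one\le\sum_{j\notin w}A_j^*A_j\le s_k^+\one .
\]
Multiply by $A_w^*$ on the left and $A_w$ on the right, sum over $w$, and
divide by $(n)_{k+1}$. With $\E_{\wo,0}=\one$, the result is
\[
\frac{s_k^-}{n-k}\,\E_{\wo,k}(\A)\le\E_{\wo,k+1}(\A)
\le\frac{s_k^+}{n-k}\,\E_{\wo,k}(\A).
\]
The inequalities follow by induction on $k$.
\end{proof}

\section{Extremal families and counterexamples for the symmetrized AGM
inequality}

Let $2\le r\le d\le n$. Give the letter $j$ the color $c(j)=(j-1)\bmod r$.
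For $0\le i<r$ there are $n_i=\lceil(n-i)/r\rceil$ letters of color $i$. Call
a word $(j_1,\dots,j_d)$ \emph{cyclic} if $c(j_{k+1})=k\bmod r$ for
$0\le k<d$. Let $Z$ be the set of cyclic words, and put
\[
L(n,d,r)=\frac{n^d}{(n)_d}\cdot\frac{|Z\cap I_{n,d}|}{|Z|}.
\]
Theorem \ref{sharp} rests on two lemmas. The first realizes $L$ as a ratio of
the two means. Its positive matrices use the path vectors of Liu \cite{ZLiu},
to which we attach rapidly increasing weights.

\begin{lemma}\label{realize}
For a family $\A$ and a vector $\xi$, consider the ratio
\[
\langle\E_{\wo,d}(\A)\xi,\xi\rangle\big/\langle\E_{\wrp,d}(\A)\xi,\xi\rangle .
\]
Among families spanning a space of dimension at most $r$, this ratio
\begin{enumerate}
\item equals $L(n,d,r)$ for some normalized family of real $r\times r$
matrices and some $\xi$;
\item comes arbitrarily close to $L(n,d,r)$ for families of positive
semidefinite matrices.
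\end{enumerate}
\end{lemma}

\begin{proof}
(1) Index the basis of $\mathbb R^r$ by $\mathbb Z/r\mathbb Z$. For $c(j)=i$
let $A_j=\sqrt{n/n_i}\,e_{i+1,i}$. This family is normalized. The vector
$A_we_0$ vanishes for $w\notin Z$ and has the same nonzero norm for all
$w\in Z$. So the ratio at $\xi=e_0$ is $L(n,d,r)$.

(2) In $\mathbb R^{d+1}$, with basis $e_0,\dots,e_d$, let $u_k=e_k+e_{k+1}$
for $0\le k<d$. For $\Lambda>0$ put
\[
A_j=\sum_{\substack{0\le k<d\\k\equiv c(j)\ (\mathrm{mod}\ r)}}
\Lambda^ku_ku_k^* .
\]
These matrices are positive semidefinite and take $r$ values. The vector
$A_we_0$ is the sum of the terms
\[
\Lambda^{k_0+\dots+k_{d-1}}\langle e_0,u_{k_0}\rangle
\langle u_{k_0},u_{k_1}\rangle\cdots
\langle u_{k_{d-2}},u_{k_{d-1}}\rangle\,u_{k_{d-1}}
\]
over all choices with $k_l\equiv c(j_{l+1})\pmod r$. In a nonzero term we
have $k_0=0$ and $k_l\le k_{l-1}+1$, hence $k_l\le l$. The exponent of
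$\Lambda$ is therefore at most $d(d-1)/2$, with equality only if $k_l=l$ for
all $l$. As $\Lambda\to\infty$, the vector $\Lambda^{-d(d-1)/2}A_we_0$ thus
tends to $u_{d-1}$ if $w\in Z$, and to $0$ otherwise. The ratio at $\xi=e_0$
tends to $L(n,d,r)$.
\end{proof}

\begin{lemma}\label{count}
We have $L(n,d,d)=n^d/(n)_d$ and
\[
L(n,d,r)\ge\Big(1+\frac d{4(n-d+r)}\Big)^{\frac{r-1}2}.
\]
\end{lemma}

\begin{proof}
If $r=d$, then $Z\subset I_{n,d}$, which gives the first statement. In
general write $k=qr+i$ with $0\le i<r$. Position $k+1$ of a cyclic word can
be filled in $n_i$ ways. If the letters must be distinct, it can be filled in
$n_i-q=\lceil(n-k)/r\rceil$ ways. So $L=\prod_{k=0}^{d-1}f_k$, where
\[
f_k=\frac n{n-k}\cdot\frac{n_i-q}{n_i}
=\frac n{rn_i}\Big(1+\frac{g_k}{n-k}\Big),\qquad g_k=(k-n)\bmod r .
\]
Every $f_k$ is at least $1$, because $n_i\ge(n-i)/r$ gives
$1-\frac q{n_i}\ge\frac{n-k}{n-i}$.

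Consider a complete block $qr\le k<(q+1)r$ with $(q+1)r\le d$, and put
$v=n-qr$. On this block both $i$ and $g_k$ run through $0,\dots,r-1$. The
scalar AGM inequality gives $\prod_i\frac n{rn_i}\ge1$. Bernoulli's
inequality gives
\[
1+\frac{g_k}{n-k}\ge1+\frac{g_k}v\ge\Big(1+\frac rv\Big)^{g_k/r}.
\]
So the block contributes at least $((v+r)/v)^{(r-1)/2}$. These factors
telescope. With $d'=r\lfloor d/r\rfloor$ we obtain
\[
L(n,d,r)\ge\Big(\frac{n+r}{n-d'+r}\Big)^{\frac{r-1}2}
=\Big(1+\frac{d'}{n-d'+r}\Big)^{\frac{r-1}2}.
\]
Finally, $d'\ge d/2$ and $n-d'+r\le2(n-d+r)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
For $r\le d$, combine Lemmas \ref{realize} and \ref{count}. For $r\ge d$,
apply them with $d$ colors to get $K_*\ge n^d/(n)_d$. The reverse inequality
is part of Theorem \ref{main}.
\end{proof}

To prescribe $C$, we use weighted shifts on a tree.

\begin{lemma}\label{tree}
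Let $W$ be the set of words of length at most $d$ in a finite alphabet. Let
$q_i(v)\ge0$ be given for each letter $i$ and each $v\in W$. Then there are
real matrices $B_i$ on $\ell_2(W)$ such that
$B_i^*B_i=\operatorname{diag}(q_i(v))_{v\in W}$ and
\[
\|B_{i_d}\cdots B_{i_1}e_\emptyset\|^2
=\prod_{k=0}^{d-1}q_{i_{k+1}}(i_1,\dots,i_k).
\]
\end{lemma}

\begin{proof}
Appending the letter $i$ is injective on words of length less than $d$.
Extend this map to a permutation of $W$, with permutation matrix $U_i$. Then
$B_i=U_i\operatorname{diag}(q_i(v)^{1/2})$ has both properties.
\end{proof}

\begin{proof}[Proof of sharpness in Theorem \ref{exact}]
Take $s_k=s_k^+$ for all $k$, or $s_k=s_k^-$ for all $k$. Note that
$s_k^-\le n-k\le s_k^+$ and $s_0=n$. For $v\in I_{n,k}$ with $k<d$, define
\[
q_j(v)=\frac{s_k}{n-k}\quad(j\notin v),\qquad
q_j(v)=\frac{n-s_k}k\quad(j\in v).
\]
For all other $v$ put $q_j(v)=1$. Then $0\le q_j(v)\le C$ and
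$\sum_jq_j(v)=n$. Lemma \ref{tree} provides a normalized family with
$\|A_j^*A_j\|\le C$ and
\[
\|A_we_\emptyset\|^2=\prod_{k=0}^{d-1}\frac{s_k}{n-k}
\qquad\text{for every }w\in I_{n,d}.
\]
Hence $\langle\E_{\wo,d}(\A)e_\emptyset,e_\emptyset\rangle$ equals the chosen
constant.
\end{proof}

\begin{rem}\label{correction}
Put $\delta=d(d-1)/(2n)$. The lower constant in Theorem \ref{exact} is at
least $\prod_k(1-Ck/n)_+\ge1-C\delta$. If $\delta\le1/2$, the upper constant
is at most $(1-\delta)^{-1}\le1+2\delta$, whatever the value of $C$. These
bounds imply the corresponding halves of \eqref{ajz}.

On the other hand, let $C=2$, $d\le n/2$ and $\delta\ge2$. The attained upper
constant is then $n^d/(n)_d\ge e^\delta>1+3\delta$, contrary to \eqref{ajz}.
A small counterexample is $n=d=4$ with $A_j=2e_{j+1,j}$, indices modulo $4$.
Here $\frac14\sum A_j^*A_j=\frac14\sum A_jA_j^*=\one$ and $C=4$, but
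\[
\E_{\wo,4}(\A)=\tfrac{32}3\one,\qquad1+\varepsilon=\tfrac{17}2 .
\]
The last step of the proof in \cite{AJZ} uses $n^{j-1}/(n)_j\le1/n$, which
fails for $j\ge2$.
\end{rem}

\begin{exam}
The error $rd/n$ in Theorem \ref{main} occurs even for normalized families
with $C=2$. Let $r\le d$ be an even divisor of $n$. Apply Lemma \ref{tree} to
the alphabet of $r$ colors. Take $q_i(v)=2$ for $r/2$ colors that occur least
often in $v$, and $q_i(v)=0$ for the others. The family $A_j=B_{c(j)}$ is
normalized, has $C=2$, and spans a space of dimension at most $r$.

Let $w\in I_{n,k}$ with $k<d$, and let $c(w)$ be its word of colors. Let $a$
be the number of letters of $w$ in the $r/2$ selected colors. For some integer
$z$, each selected color occurs at most $z$ times and each other color at
least $z$ times. So $a\le zr/2\le k-a$, that is, $|k-zr|\le k-2a$. Hence
\[
\sum_{j\notin w}q_{c(j)}(c(w))=n-2a\ge n-k+\operatorname{dist}(k,r\mathbb Z).
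\]
These distances add up to $r^2/4$ over each period, and therefore
\[
\|\E_{\wo,d}(\A)\|\ge\prod_{k=0}^{d-1}
\Big(1+\frac{\operatorname{dist}(k,r\mathbb Z)}n\Big)\ge1+\frac{rd}{8n}.
\]
\end{exam}

\begin{rem}
A small $r$ does not help in the lower half of \eqref{ajz}. For even $n$,
take $n/2$ scalars equal to $\sqrt2$ and $n/2$ equal to $0$. This family has
$r=1$ and attains the lower constant of Theorem \ref{exact} for $C=2$.

Formula \eqref{theta} is sharp in terms of the dimension of the span. For
$m\times m$ matrices with $d=n\to\infty$, our results place the growth
exponent of the best constant between $(m-1)/2$ and $(m^2-1)/2$. We do not
determine it.
\end{rem}

\section{The incremental gradient method and the symmetrized AGM inequality}

\subsection{The recursion}
Let $a_1,\dots,a_n\in\mathbb R^m$ and $y_1,\dots,y_n\in\mathbb R$. Fix a
starting point $x_0$ and step sizes $\gamma_1,\gamma_2,\dots$. Along a word
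$(j_1,\dots,j_k)$, the IGM for the cost $\sum_j(a_j^*x-y_j)^2$ computes
\begin{equation}\label{igm}
x_l=x_{l-1}-\gamma_la_{j_l}(a_{j_l}^*x_{l-1}-y_{j_l}),\qquad1\le l\le k.
\end{equation}
We write $\E_\wo$ and $\E_\wrp$ for expectations when the word is uniform on
$I_{n,k}$ and on $[n]^k$, respectively. Let $\mathrm{Sym}_m$ denote the real
symmetric $m\times m$ matrices, and put
\[
X=\mathbb R\oplus\mathrm{Sym}_m\oplus\mathbb R^m,\qquad
r_m=\dim X=\binom{m+2}2 .
\]

\subsection{Comparison of the two sampling rules}

\begin{theorem}
For arbitrary data and step sizes, every $k\le n$ and every affine map $F$
from $\mathbb R^m$ to a Euclidean space,
\[
\E_\wo\|F(x_k)\|^2\le K(n,k,r_m)\,\E_\wrp\|F(x_k)\|^2 .
\]
\end{theorem}

This covers the cost, the excess cost and the squared distance to a
minimizer.

\begin{proof}
Let $v_j=(1,a_ja_j^*,y_ja_j)\in X$. Then \eqref{igm} takes the form
\[
\begin{pmatrix}x_l\\1\end{pmatrix}
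=T_l(v_{j_l})\begin{pmatrix}x_{l-1}\\1\end{pmatrix},\qquad
T_l(s,S,z)=\begin{pmatrix}s\one-\gamma_lS&\gamma_lz\\0&s\end{pmatrix}.
\]
Each $T_l$ is linear on $X$, and $F(x)$ is linear in $(x,1)$. So $F(x_k)$ is
a multilinear function of $v_{j_1},\dots,v_{j_k}$. Apply Example \ref{multi}
and Theorem \ref{tensor}.
\end{proof}

\subsection{Rate of convergence}
Now let $y_j=a_j^*x_*+\zeta_j$. The $\zeta_j$ are independent, centered, of
variance $\rho^2$, and independent of the sampling. From here on, $\E_\wo$
also averages over them.

\begin{theorem}
Suppose that $\frac1n\sum_ja_ja_j^*\ge\sigma\one$ with $\sigma>0$, and that
$\|a_j\|^2\le\mu$ for all $j$. Use a constant step size $0<\gamma<2/\mu$, and
put $\varphi=1-2\gamma\sigma+\gamma^2\sigma\mu$. Then for $1\le k\le n$,
\[
\E_\wo\|x_k-x_*\|^2\le K(n,k,r_m)
\Big(\varphi^k\|x_0-x_*\|^2+\frac{\rho^2\gamma^2\mu}{1-\varphi}\Big).
\]
\end{theorem}

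\begin{proof}
Put $A_j=\one-\gamma a_ja_j^*$. As in \cite{RR,AJZ}, solving the recursion
gives
\[
x_k-x_*=A_w(x_0-x_*)
+\gamma\sum_{l=1}^k\zeta_{j_l}A_{j_k}\cdots A_{j_{l+1}}a_{j_l}.
\]
For $w\in[n]^k$ define
\[
\psi(w)=A_w(x_0-x_*)\oplus
\bigoplus_{l=1}^k\rho\gamma\,A_{j_k}\cdots A_{j_{l+1}}a_{j_l}.
\]
If $w\in I_{n,k}$, the average of $\|x_k-x_*\|^2$ over the noise is
$\|\psi(w)\|^2$. The function $\psi$ is multilinear in the vectors
$(1,a_{j_l}a_{j_l}^*,a_{j_l})\in X$, $1\le l\le k$: an index that is absent
from a summand enters through the first coordinate. So $\psi$ has rank at
most $r_m$. Moreover,
\[
\frac1n\sum_jA_j^*A_j
=\one-\frac\gamma n\sum_j(2-\gamma\|a_j\|^2)a_ja_j^*\le\varphi\one ,
\]
and $0\le\varphi<1$. Averaging successively over $j_k,j_{k-1},\dots$ gives
\[
\frac1{n^k}\sum_{w\in[n]^k}\|\psi(w)\|^2
\le\varphi^k\|x_0-x_*\|^2+\rho^2\gamma^2\mu\sum_{l=1}^k\varphi^{k-l}.
\]
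Theorem \ref{tensor} completes the proof.
\end{proof}

\begin{rem}
The corresponding estimate \cite[Theorem 4.3]{AJZ} assumes the equality
$\frac1n\sum_ja_ja_j^*=\sigma\one$. Its factor in front of $\varphi^k$ tends
to $1$ only for $k=o(\sqrt n)$. Here a lower bound on
$\frac1n\sum_ja_ja_j^*$ suffices, and $K(n,k,r_m)\to1$ whenever
$k\min\{k,m^2\}=o(n)$.
\end{rem}

\end{document}
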